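# A joint central limit theorem for local eigenvalue statistics of overlapping subsamples, with an application to two sample covariance tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Hu and Wang test the equality of two covariance matrices by comparing, over many random subsamples of size $n$, the sample eigenvalues in a window of width $\eta$. Their main theorem gives the Gaussian limit for one subsample. We find the joint limit for any finite family of subsamples with arbitrary overlaps. It is Gaussian with an explicit covariance, and two subsamples decorrelate exactly when they differ in many more than $n\eta$ observations. The theorem holds in the bulk, for every dimension $p\ge n$ and on all scales $n^{-1}\ll\eta\ll1$. Coordinates may be dependent: we assume only a variance bound for quadratic forms, so four moments suffice. An unknown mean and finitely many spikes of any size are allowed. We deduce the limit law of the decision ratio, a sharp condition for its binomial null limit, and the local power gained by repeated splitting.

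## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be independent samples in $\mathbb R^p$, with sizes $n_1,n_2$ and population covariance matrices $\Sigma_1,\Sigma_2$. We consider the hypothesis
$$\mathbf H_0:\ \Sigma_1=\Sigma_2$$
when $p$ may be far larger than both sample sizes.

Ding, Hu and Wang [9] draw $n$ observations from each sample and compare the two spectra in a window of width $\eta$. They repeat this many times and record the fraction of rejections, called the decision ratio. Their main result [9, Theorem 3.1] is a central limit theorem (CLT) for one subsample. It assumes:

- independent components with all moments bounded;
- population eigenvalues bounded above and below;
- $p\asymp n^{a}$ with $a>1$, and $n^{-1+\epsilon}<\eta\le n^{-\epsilon}$.

The subsamples overlap, so the behavior of the test depends on their joint law. This paper determines that law, under weaker assumptions in all three respects. Statements and numbering of [9] refer to its arXiv version of December 2023.

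### 1.1 Some related results

Mesoscopic CLTs for one matrix were proved by He and Knowles [16] for Wigner matrices, by Li, Schnelli and Xu [19] for sample covariance matrices with $p\asymp n$, and by Ding and Wang [10] for $p\asymp n^a$ and diagonal $\Sigma$. These results use independent entries and scales a power of $n$ above the eigenvalue spacing. Erdős and Lee [13] treat correlated Hermitian matrices.

For observations with dependent coordinates, Bai and Zhou [2] derived the global law from a condition on quadratic forms. Optimal local laws for $p\asymp n$ are proved in [14, 20], assuming that quadratic forms concentrate with overwhelming probability.

Joint CLTs for overlapping matrices go back to Borodin [4]. See Kargin [17], Dumitriu and Paquette [12], Li, Reed and Soshnikov [18], and Dörnemann and Dette [11]. These works concern the global scale. On smaller scales, the closest results we know concern nested minors: a decorrelation transition for eigenvalues of Wigner minors [3], and a mesoscopic CLT for minors of non-Hermitian i.i.d. matrices [8]. We know of no joint mesoscopic CLT for arbitrarily overlapping sample covariance matrices.

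### 1.2 An overview of the results

Theorem 3.1 shows that exchanging $k$ observations multiplies the covariance at Fourier frequency $t$ by $e^{-\tau|t|}$, where $\tau$ is an explicit multiple of $k/(n\eta)$. Its one-subsample case already extends the bulk CLT of [9] to dependent coordinates, four moments, all mesoscopic scales and the spiked model. The spiked extension was raised as a question in [9, Section 5].

Theorem 3.2 gives the limit law of the decision ratio. The binomial limit stated in [9, Corollary 3.2] holds if and only if $(n_i-n)/n_i\gg\eta$ for both samples. This condition fails for the default subsample size of [9] when one sample is at least twice as large as the other.

The proof reveals the observations one at a time and replaces the unrevealed ones by a deterministic complex multiple of $\Sigma$. Interpolations of this kind are due to Cheng and Montanari [7] and Cheng [6], and are discrete relatives of the method of characteristics [20, 22]. The martingale approach to such CLTs follows Bai and Silverstein [1]. We add optimal-scale estimates that use only a variance bound, a two-resolvent formula for overlapping sets, and a proof that the fourth cumulant tensor drops out whatever its structure.

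### 1.3 Organization of the paper

Section 2 defines the statistics, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves Theorem 3.1.

## 2 Methodology

### 2.1 Construction of test statistics

For a sample $(\mathbf x_i)$ and an index set $S$ of size $n\le p$, let $\bar{\mathbf x}_S$ be the subsample mean and put
$$Q_S=\frac1{\sqrt{pn}}\sum_{i\in S}(\mathbf x_i-\bar{\mathbf x}_S)(\mathbf x_i-\bar{\mathbf x}_S)^\top .$$
Let $\lambda_1,\dots,\lambda_n$ be its $n$ largest eigenvalues. A *test function* is a real, compactly supported function with Lipschitz derivative. Given a test function $g$, a location $\gamma$ and a bandwidth $\eta$, set
$$\mathbb T_S(g)=\sum_{j=1}^n g\Big(\frac{\lambda_j-\gamma}{\eta}\Big).$$
The statistic of [9] corresponds to $g(x)=x\mathcal K(x)$, where $\mathcal K$ is their cutoff function.

With $\hat g(t)=(2\pi)^{-1/2}\int g(x)e^{-\mathrm itx}dx$, define
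$$\mathsf v_\tau(f,g)=\frac1\pi\int_{\mathbb R}|t|\,e^{-\tau|t|}\,\hat f(t)\overline{\hat g(t)}\,dt\quad(0\le\tau<\infty),\qquad \mathsf v_\infty=0 .$$
In particular,
$$\mathsf v:=\mathsf v_0(g,g)=\frac1{2\pi^2}\iint\Big(\frac{g(x)-g(y)}{x-y}\Big)^2dx\,dy .$$
Formula (2.6) of [9] has $\mathcal K$ in this integral, where $x\mathcal K(x)$ is needed.

### 2.2 Test procedure

Fix $g\not\equiv0$ and $\alpha\in(0,1)$, and let $z_{1-\alpha/2}$ be the standard normal quantile. For $a=1,\dots,\mathsf K$, independently draw uniform $n$-subsets of $\mathcal X$ and of $\mathcal Y$. Let $\mathbb T_a$ be the statistic of the first minus that of the second. We study the decision ratio and the average,
$$\mathsf{DR}=\frac1{\mathsf K}\sum_{a=1}^{\mathsf K}\mathbf 1\{|\mathbb T_a|>z_{1-\alpha/2}\sqrt{2\mathsf v}\},\qquad \bar{\mathbb T}=\frac1{\mathsf K}\sum_{a=1}^{\mathsf K}\mathbb T_a .$$
We omit the screening steps of [9], which are inactive with high probability under their null model.

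## 3 Theoretical guarantees

Limits are taken as $n\to\infty$. The dimension, the distributions, $\gamma$ and $\eta$ may depend on $n$.

### 3.1 Some background in random matrix theory

Fix an integer $r\ge0$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, and put $\phi=p/n$ and $s_j=\phi^{-1/2}\sigma_j$. For $z\in\mathbb C_+$, the equation
$$z=-\frac1m+\frac1n\sum_{j>r}\frac{s_j}{1+s_jm}\tag{3.1}$$
has a unique solution $m=m(z)\in\mathbb C_+$, which is the Stieltjes transform of a probability measure $\varrho$ [21].

**Assumption 3.1.** There are constants $c_0,\kappa>0$ such that the following hold.

1. $p\ge n$.
2. $\mathbf x_i=\boldsymbol\mu+\Sigma^{1/2}\xi_i$, where the $\xi_i$ are i.i.d. with mean zero and identity covariance, and for every real symmetric $B$,
$$\operatorname{Var}(\xi_i^\top B\xi_i)\le\kappa\|B\|_F^2.\tag{3.2}$$
3. $\sigma_p\ge c_0$ and $\sigma_{r+1}\le c_0^{-1}$.
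4. The point $\gamma$ is in the bulk: $\operatorname{Im}m\ge c_0$ and $|m|\le c_0^{-1}$ on $\mathbf D=\{z:|\operatorname{Re}z-\gamma|\le c_0,\ 0<\operatorname{Im}z\le c_0\}$.

Condition (3.2) holds for independent coordinates with bounded fourth moments. It also holds under a Poincaré inequality with bounded constant. No upper bound is imposed on $p$ or on $\sigma_1,\dots,\sigma_r$.

We show in Section A.1 that $m$ is Lipschitz on $\mathbf D$, so it extends to $\gamma$. Put
$$\omega=\frac{2\operatorname{Im}m(\gamma)}{|m(\gamma)|^2}\asymp1,\qquad \mathsf M(g)=n\int g\Big(\frac{x-\gamma}\eta\Big)\varrho(dx).$$
In ultra-high dimension, condition 4 holds at any fixed distance inside the spectral edges.

**Lemma 3.1.** *Assume condition 3 and $\phi\to\infty$, and let $\mathfrak m_k=p^{-1}\sum_{j>r}\sigma_j^k$. If $|\gamma-\phi^{1/2}\mathfrak m_1|\le2\sqrt{\mathfrak m_2}-\epsilon$ for a fixed $\epsilon>0$, then condition 4 holds for small $c_0$ and large $n$, and*
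$$\omega=\sqrt{4\mathfrak m_2-(\gamma-\phi^{1/2}\mathfrak m_1)^2}+o(1).$$

*Proof.* The imaginary part of (3.1) gives $n^{-1}\sum_{j>r}|s_jm/(1+s_jm)|^2\le1$. Hence $|m|\le C(1+\phi^{-1/2}|m|)$, and so $|m|\le C$. Now (3.1) reads
$$\mathfrak m_2m^2+(z-\phi^{1/2}\mathfrak m_1)m+1=O(\phi^{-1/2}).$$
On $\mathbf D$, the two roots of the left side lie in opposite half-planes, at distance at least $c$ from $\mathbb R$. Thus $m$ is within $O(\phi^{-1/2})$ of the upper root, which gives both claims. ∎

### 3.2 Asymptotic distributions of the statistics

Call a random pair $(\hat\gamma,\hat\eta)$ *admissible* if $(\hat\gamma-\gamma)/\eta\to0$ and $\hat\eta/\eta\to1$ in probability. It may depend on the data in any way.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $\eta\to0$ and $n\eta\to\infty$. Fix test functions $g_1,\dots,g_{\mathsf K}$. Let $S_1,\dots,S_{\mathsf K}$ be deterministic index sets of size $n$ with*
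$$\frac{\omega\,|S_a\setminus S_b|}{n\eta}\longrightarrow\tau_{ab}\in[0,\infty].$$
*Then*
$$\big(\mathbb T_{S_a}(g_a)-\mathsf M(g_a)\big)_{a\le\mathsf K}\ \Rightarrow\ \mathcal N\Big(0,\big(\mathsf v_{\tau_{ab}}(g_a,g_b)\big)_{a,b}\Big).$$
*The same limit holds if the $a$-th statistic and its centering are computed with an admissible pair $(\hat\gamma_a,\hat\eta_a)$.*

*Proof.* See Appendix A. ∎

**Remark 3.1.** Taking $\mathsf K=1$ and $r=0$ recovers [9, Theorem 3.1] in the bulk, after conditioning on their independently chosen location.

For several splits, admissible locations are easy to find. If $r=0$, then $\operatorname{tr}Q_S/(n-1)$ has mean $\phi^{1/2}\mathfrak m_1$ and, by (3.2), variance $O(n^{-2})$. It is therefore admissible for $\gamma=\phi^{1/2}\mathfrak m_1$ on all our scales. Under the assumptions of [9], their median is admissible by their rigidity estimate [9, Lemma A.2].

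We now return to two samples, marking the quantities of sample $i$ by a subscript. Let $N_0,N_1,\dots$ be independent standard normal variables.

**Theorem 3.2.** *Suppose that both samples satisfy Assumption 3.1 with the same $r$ and $\gamma$, that $\eta\to0$ and $n\eta\to\infty$, and that*
$$\frac{\omega_i(n_i-n)}{n_i\eta}\to\tau_i\in[0,\infty],\qquad \frac{\mathsf M_1(g)-\mathsf M_2(g)}{\sqrt{2\mathsf v}}\to\mathsf d\in\mathbb R .$$
*Put $\rho=\big(\mathsf v_{\tau_1}(g,g)+\mathsf v_{\tau_2}(g,g)\big)/(2\mathsf v)\in[0,1]$.*

1. *For fixed $\mathsf K$, $\ (\mathbb T_a/\sqrt{2\mathsf v})_{a\le\mathsf K}\Rightarrow(\mathsf d+\sqrt\rho\,N_0+\sqrt{1-\rho}\,N_a)_{a\le\mathsf K}$.*
2. *Given the data, $\mathsf K\cdot\mathsf{DR}$ is binomial with parameters $\mathsf K$ and $\pi_n$. Here $\pi_n\Rightarrow\pi(N_0)$, where*
$$\pi(u)=\mathbb P\big(|\mathsf d+\sqrt\rho\,u+\sqrt{1-\rho}\,N_1|>z_{1-\alpha/2}\big).$$
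3. *Under $\mathbf H_0$ we have $\mathsf d=0$, and $\pi_n\to\alpha$ in probability if and only if $\tau_1=\tau_2=\infty$.*

*Proof.* For two subsets drawn from sample $i$, the number $|S_a\setminus S_b|$ is hypergeometric. Its mean is $n(n_i-n)/n_i$, and its variance is at most its mean. Since $n\eta\to\infty$, we get $\omega_i|S_a\setminus S_b|/(n\eta)\to\tau_i$ in probability. Theorem 3.1 holds along every deterministic sequence with these limits. Conditioning on the subsets and using the independence of the samples proves (1).

Given the data, the splits are i.i.d.; let $\pi_n$ be their rejection probability. Then $\mathbb E\pi_n^k$ is the probability that the first $k$ splits all reject. By (1) it converges to $\mathbb E\pi(N_0)^k$, which proves (2).

Under $\mathbf H_0$ we have $\varrho_1=\varrho_2$. If $\rho=0$, then $\pi\equiv\alpha$. If $\rho>0$, then $\pi(u)\to1$ as $|u|\to\infty$. Finally, $\rho=0$ exactly when $\tau_1=\tau_2=\infty$. ∎

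**Remark 3.2.** Under $\mathbf H_0$ the two centerings cancel. The same proof therefore allows each split to choose an admissible pair by a common rule.

If $n_1\ge2n_2$, the default of [9] is $n=n_2-5$. Then $\tau_1=\infty$, $\tau_2=0$ and $\rho=1/2$, so [9, Corollary 3.2] fails. For $\alpha=0.05$ and $\mathsf K\to\infty$, the binomial thresholds in [9, (2.10)] have limiting size $\mathbb P(\pi(N_0)>0.05)\approx0.26$.

The simulation-based calibration in [9] has better support. Let $\phi\to\infty$, $\gamma=\phi^{1/2}\mathfrak m_1+o(1)$ and $\eta=\vartheta\sqrt{\mathfrak m_2}$, with $\vartheta$ deterministic. Lemma 3.1 gives $\tau_i=\lim2(n_i-n)/(n_i\vartheta)$. So the null limit depends neither on $\Sigma$ nor on the laws of the $\xi_i$, and Gaussian simulation reproduces it.

### 3.3 Power analysis

**Corollary 3.1.** *Suppose that the assumptions of Theorem 3.2 hold.*

1. *Fix $\mathsf K$ and let $\rho_{\mathsf K}=\rho+(1-\rho)/\mathsf K$. The test that rejects when $|\bar{\mathbb T}|>z_{1-\alpha/2}\sqrt{2\mathsf v\rho_{\mathsf K}}$ has limiting rejection probability $\mathbb P(|N_0+\mathsf d/\sqrt{\rho_{\mathsf K}}|>z_{1-\alpha/2})$.*
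2. *If $\rho=0$ and $\mathsf K\to\infty$, then $\mathsf{DR}\to\mathbb P(|N_0+\mathsf d|>z_{1-\alpha/2})$ in probability. For $\mathsf d\ne0$, any threshold strictly between $\alpha$ and this number makes both error probabilities tend to zero.*

*Proof.* Part (1) follows from Theorem 3.2(1). Part (2) follows from Theorem 3.2(2), since $\mathbb E(\mathsf{DR}-\pi_n)^2\le1/\mathsf K$. ∎

**Remark 3.3.** Take $\phi\to\infty$, $\gamma=\phi^{1/2}$, $g(x)=x\mathcal K(x)$ and $n\eta^2\to\infty$. Let $\Sigma_1=I$ and $\Sigma_2=(1+\varepsilon)I$, with $\phi^{1/2}\varepsilon n\eta^2\to b$. A Taylor expansion of the Marchenko–Pastur density gives $\mathsf M_1(g)-\mathsf M_2(g)\to-\frac b{4\pi}\int xg(x)\,dx$. Theorem 3.2 of [9] requires $|b|=\infty$ for consistency. When $\rho=0$, Corollary 3.1 gives consistency for every finite $b\neq0$.

## 4 Discussions

Repeated splitting gives asymptotically independent statistics exactly when the fraction left out of each sample is much larger than $\eta$. Otherwise the limiting variance of $\bar{\mathbb T}$ stays at least $2\mathsf v\rho$ for every $\mathsf K$. Taking $n$ as large as possible can therefore reduce power.

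Our results are asymptotic, and we report no simulations. They do not cover the spectral edges, a growing number of spikes, or population eigenvalues tending to zero.

## Appendix A. Technical proof

Condition (3.2) is preserved by rotations and by passing to a subvector, so we take $\Sigma$ diagonal. In Sections A.1–A.4 we delete the first $r$ coordinates, continue to write $\xi_i$ for the rest, and study the uncentered matrix
$$Q_S^0=J^{-1/2}\Big(\sum_{i\in S}\xi_i\xi_i^\top\Big)J^{-1/2},\qquad J=\operatorname{diag}(n/s_j)_{j>r}.$$
Section A.5 restores the spikes and the sample mean.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The notation $X=O_q(a)$ means $\|X\|_{L^q}\le Ca$. The notation $X=O_*(a)$ means that this holds for every finite $q$, with $C$ depending on $q$.

### A.1 Preliminary results

Let $\xi,\xi'$ be independent copies of $\xi_1$, and put $\mathcal Z(B)=\xi^\top B\xi-\operatorname{tr}B$. For deterministic complex $B$, (3.2) gives successively
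$$\mathbb E|\mathcal Z(B)|^2\le C\|B\|_F^2,\qquad \mathbb E|B\xi|^4\le C\|B\|_F^4,\qquad \mathbb E|\xi^\top B\xi'|^4\le C\|B\|_F^4 .\tag{A.1}$$

We use Burkholder's inequality [5, Theorem 21.1]. Let $\Upsilon$ be continuous and nondecreasing, with $\Upsilon(0)=0$ and $\Upsilon(2x)\le C_0\Upsilon(x)$. Let $M$ be a sum of martingale differences $\delta_k$, with predictable quadratic variation $\langle M\rangle$. Then
$$\mathbb E\Upsilon(|M|)\le C\,\mathbb E\Upsilon(\langle M\rangle^{1/2})+C\,\mathbb E\Upsilon(\max_k|\delta_k|),\tag{A.2}$$
where $C$ depends only on $C_0$.

**The interpolation.** For $z\in\mathbf D$ let $\beta=-zm(z)$. For an index set $T$ with $|T|=k\le n$, define
$$W_T=\sum_{i\in T}\xi_i\xi_i^\top+(n-k)\beta I-zJ,\qquad H_T=\beta W_T^{-1},\qquad D_T=\operatorname{tr}(H_T-H_\emptyset).$$
These matrices are complex symmetric. We extend all quantities to the lower half-plane by conjugation. We have $H_\emptyset=n^{-1}\operatorname{diag}\big(s_jm/(1+s_jm)\big)$, and (3.1) says that $\beta+\operatorname{tr}H_\emptyset=1$.

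On $\mathbf D$ we have $|1+s_jm|\asymp1$ for $j>r$. So the diagonal entries of $nH_\emptyset$ have modulus and imaginary part of order $\phi^{-1/2}$. Consequently
$$|z|\asymp|\beta|\asymp-\operatorname{Im}\beta\asymp\phi^{1/2},\qquad J\asymp n|\beta|I .$$
The matrix $A=J/\beta$ satisfies $\|A\|\le Cn$, and for $|S|=n$,
$$\operatorname{tr}A(H_S-H_\emptyset)=\operatorname{tr}(Q_S^0-z)^{-1}+\frac{p-r-n}z-nm(z).\tag{A.3}$$

Choose $c_1>0$ with $J\succeq c_1n|\operatorname{Im}\beta|I$, and a large constant $C_*$. Let $\ell_n$ be any number in $[C_*,c_1n\operatorname{Im}z]$, and put $\ell_k=n-k+\ell_n$. Then $-\operatorname{Im}W_T\succeq|\operatorname{Im}\beta|\ell_kI$, and hence
$$\operatorname{Im}W_T^{-1}\succeq\frac{|\operatorname{Im}\beta|}{|\beta|^2}\,\ell_k\,H_T^*H_T .\tag{A.4}$$
Since $\operatorname{tr}W_T^{-1}=(1+D_T)/\beta-1$, we obtain
$$\|H_T\|\le\frac C{\ell_k},\qquad \|H_T\|_F^2\le\frac{1+C|D_T|}{\ell_k}.\tag{A.5}$$
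The leading constant $1$ in the second bound will matter.

We need a form of Gronwall's lemma. If $0\le\mathsf a<\mathsf b$ and $x_j\ge0$, then
$$x_j\le\sum_{k<j}\Big(\frac Cn+\frac{\mathsf a}{\ell_k}\Big)x_k+C\ell_j^{-\mathsf b}\ \text{ for all }j\le n\quad\Longrightarrow\quad x_j\le C'\ell_j^{-\mathsf b}.\tag{A.6}$$
This follows by iteration, using $\ell_k\le Cn$ and $\prod_{k<i<j}(1+C/n+\mathsf a/\ell_i)\le C'(\ell_k/\ell_j)^{\mathsf a}$.

**Two spectral parameters.** A prime marks a quantity evaluated at $z'$. Put $u_0=\operatorname{tr}H_\emptyset H_\emptyset'$. Subtracting two copies of (3.1) gives
$$(m-m')(1-nu_0)=mm'(z-z').\tag{A.7}$$
Suppose $z,z'\in\mathbf D$. The diagonal entries of $H_\emptyset$ and $H'_\emptyset$ have arguments in $[c,\pi-c]$, and both squared Frobenius norms are at most $1/n$. Hence $|nu_0|\le1$ and $\operatorname{Re}(nu_0)\le1-c$. By (A.7), $m$ is Lipschitz on $\mathbf D$, and $\dot\beta:=\partial_z\beta=O(|\beta|)$. Moreover, for $k\le n$,
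$$u_k^*:=\frac{u_0}{1-ku_0}=O(n^{-1}),\qquad u_{k+1}^*-u_k^*=(u_k^*)^2+O(n^{-3}).\tag{A.8}$$

### A.2 Adding one observation

Relabel the observations so that they are revealed in the order $1,2,\dots$. Write $H_k=H_{\{1,\dots,k\}}$, and similarly $D_k$ and $W_k$. Put
$$\Delta_k=H_{k+1}-H_k,\qquad V_k=H_k\xi_{k+1}\xi_{k+1}^\top H_k .$$
The symbols $\mathbb E_k$ and $\operatorname{Var}_k$ refer to integration over $\xi_{k+1}$ alone. Within one step we drop the indices.

Let $\hat H=\beta(W-\beta I)^{-1}$. It commutes with $H$ and satisfies $\hat H-H=H\hat H$. Its norms are at most twice those of $H$, because $C_*$ is large. The Sherman–Morrison formula gives
$$\Delta=H\hat H-R,\qquad R=\frac{\hat V}{d+Z},\tag{A.9}$$
where
$$\hat V=\hat H\xi\xi^\top\hat H,\qquad d=1+D+\operatorname{tr}H\hat H,\qquad Z=\mathcal Z(\hat H).$$
Note that $d+Z=\beta(1+\xi^\top(W-\beta I)^{-1}\xi)$. The analogue of (A.4) for $W-\beta I$ shows that $|d+Z|\ge c\ell|\hat H\xi|^2$. Thus, deterministically,
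$$\|R\|_1\le C/\ell,\qquad \|\Delta\|_1\le C(1+|D|)/\ell .\tag{A.10}$$

**Lemma A.1.** *On the event $|D|\le1/4$, for every $B$ not depending on $\xi_{k+1}$,*
$$\Big\|\mathbb E_k\Delta-\frac{D}{1+D}H^2\Big\|_1\le\frac C{\ell^2},\qquad \operatorname{Var}_k(\operatorname{tr}B\Delta)\le\frac{C\|B\|^2}{\ell^3},\qquad \mathbb E_k\|\Delta+V\|_F^2\le\frac C{\ell^3}+\frac{C|D|^2}{\ell^2}.$$

*Proof.* On this event $|d|\ge1/2$, and
$$R=\frac{\hat V}d-\frac{ZR}d=\frac{\hat V}d-\frac{Z\hat V}{d^2}+\frac{Z^2R}{d^2}.$$
By (A.1) and (A.5), $\mathbb E_k|Z|^2\le C/\ell$ and $\operatorname{Var}_k(\operatorname{tr}B\hat V)\le C\|\hat HB\hat H\|_F^2\le C\|B\|^2\ell^{-3}$. The first expansion and (A.10) now give the variance bound.

The second expansion gives $\mathbb E_k\operatorname{tr}BR=d^{-1}\operatorname{tr}B\hat H^2+O(\|B\|\ell^{-2})$. Since $\|\hat H-H\|_F\le C\ell^{-3/2}$ and $d=1+D+O(1/\ell)$, the first claim follows by duality.

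Finally, $\Delta+V=H\hat H+(d-1+Z)R+(V-\hat V)$, and $\|V-\hat V\|_F\le C|H\xi|^2/\ell$. This proves the last claim. ∎

**Lemma A.2.** *Uniformly in $j\le n$, $\ D_j=O_*(1/\ell_j)$.*

*Proof.* Put $u_k=\operatorname{tr}H_k^2$ and $e_k=u_k-u_k^*$, with $z'=z$ in (A.8). Let $\mathfrak t$ be the first $k$ such that $|D_k|>1/4$ or $\ell_k|e_k|>1/4$.

For $k<\mathfrak t$, the increment $\operatorname{tr}\Delta_k$ of $D_k$ is bounded by $C/\ell_k$ and has conditional variance at most $C\ell_k^{-3}$. Also
$$|\mathbb E_k\operatorname{tr}\Delta_k|\le\Big(\frac Cn+\frac1{3\ell_k}\Big)|D_k|+C\ell_k^{-2}.$$
By (A.2), the martingale part of $D_{j\wedge\mathfrak t}$ is $O_*(1/\ell_j)$. Applying (A.6) to the $L^q$ norms gives $D_{j\wedge\mathfrak t}=O_*(1/\ell_j)$.

For $k<\mathfrak t$, the increment $u_{k+1}-u_k=2\operatorname{tr}H_k\Delta_k+\operatorname{tr}\Delta_k^2$ is bounded by $C\ell_k^{-2}$. By (A.1), $\mathbb E_k\operatorname{tr}V_k^2=u_k^2+O(\ell_k^{-3})$. Lemma A.1 and (A.8) therefore give
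$$\mathbb E_k(e_{k+1}-e_k)=(u_k+u_k^*)e_k+O\big(\ell_k^{-5/2}+|D_k|\ell_k^{-2}\big).$$
Here $|u_k+u_k^*|\le C/n+1/(4\ell_k)$. Using (A.2) and (A.6) again, we get $e_{j\wedge\mathfrak t}=O_*(\ell_j^{-3/2})$.

By Markov's inequality, $\mathbb P(\mathfrak t=k)\le C_q\ell_k^{-q}$ for every $q$. By (A.10), $1+|D_{i+1}|\le(1+C/\ell_i)(1+|D_i|)$ always holds. So $|D_j|\le C\ell_k^C$ on $\{\mathfrak t=k\}$ for $k\le j$. Summing over $k$ shows that $D_j\mathbf 1\{\mathfrak t\le j\}=O_*(1/\ell_j)$. ∎

The event $|D_k|>1/4$ thus has probability $O(\ell_k^{-q})$ for every $q$. Using (A.10) on that event and Lemma A.1 elsewhere, we obtain
$$\begin{gathered}\|H_k\|_F=O_*(\ell_k^{-1/2}),\qquad\|\Delta_k\|_1=O_*(\ell_k^{-1}),\qquad\|\mathbb E_k\Delta_k\|_1=O_*(\ell_k^{-2}),\\ \sup_{\|B\|\le1}\operatorname{Var}_k(\operatorname{tr}B\Delta_k)+\mathbb E_k\|\Delta_k+V_k\|_F^2=O_*(\ell_k^{-3}).\end{gathered}\tag{A.11}$$
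Let $T\subset S$ with $|S|\le n$. Let $B$ depend only on observations outside $S\setminus T$, with $\|B\|=O_*(b)$. Summing conditional means and variances along $S\setminus T$ gives
$$\operatorname{tr}B(H_S-H_T)=O_2(b/\ell_{|S|}).\tag{A.12}$$

### A.3 Quadratic forms in the resolvent

From now on $h=n\eta$ and $z=\gamma+\eta\zeta$, with $\zeta$ in a fixed compact subset of $\mathbb C\setminus\mathbb R$. We use the common value $\ell_n=c_2h$, with $c_2$ small. All estimates are uniform in $\zeta$ and in the index sets. By Cauchy's formula, they may be differentiated in $\zeta$ whenever the error is analytic.

The next lemma is a discrete Itô formula.

**Lemma A.3.** *Let $\nu\in\{2,4\}$, and let $\Psi$ be a deterministic $\nu$-linear form on complex symmetric matrices with $|\Psi(B_1,\dots,B_\nu)|\le C\prod_a\|B_a\|_F$. Put $\Psi_k=\Psi(H_k(z_1),\dots,H_k(z_\nu))$. Let $\Psi_k^{ab}$ be obtained by putting $V_k(z_a)$ and $V_k(z_b)$ in slots $a$ and $b$. Then*
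$$\Psi_j=\Psi_0+\sum_{k<j}\sum_{a<b}\mathbb E_k\Psi_k^{ab}+O_1\big(\ell_j^{-(\nu+1)/2}\big).$$

*Proof.* Expand $\Psi_{k+1}-\Psi_k$ multilinearly and use (A.11).

- A term with one factor $\Delta_k$ equals $\operatorname{tr}B\Delta_k$ with $\|B\|_F=O_*(\ell_k^{-(\nu-1)/2})$. Its conditional mean is $O_*(\ell_k^{-(\nu+3)/2})$ and its conditional variance is $O_*(\ell_k^{-\nu-2})$.
- A term with two factors is $O_*(\ell_k^{-(\nu+2)/2})$. Replacing each factor $\Delta_k$ by $-V_k$ changes its conditional mean by $O_*(\ell_k^{-(\nu+3)/2})$, by Cauchy–Schwarz.
- A term with three or four factors is $O_*(\ell_k^{-(\nu+3)/2})$.

Now sum the errors in the means, and the variances of the martingale parts. ∎

Let $\mathcal C$ be the fourth cumulant tensor of $\xi$. It is symmetric in its four indices. Put $\mathcal C(B,B')=\sum\mathcal C_{abcd}B_{ab}B'_{cd}$. For symmetric $B,B'$,
$$\mathcal B(B,B'):=\mathbb E_\xi\,\mathcal Z(B)\mathcal Z(B')=2\operatorname{tr}BB'+\mathcal C(B,B').$$
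By (3.2), $\mathcal C$ has operator norm at most $\kappa+2$ as a matrix indexed by pairs.

**Lemma A.4.** $\ \mathcal C(H_j,H_j')=O_1(n^{-1}+\ell_j^{-3/2})$.

*Proof.* For symmetric matrices define
$$\Phi(B_1,B_2,B_3,B_4)=\operatorname{tr}\big[(B_1\otimes B_2)\,\mathcal C\,(B_3\otimes B_4)\,\mathcal C\big].$$
Since $\mathcal C$ is fully symmetric, $\Phi$ is symmetric in its arguments. It satisfies both
$$|\Phi|\le C\prod_a\|B_a\|_F\qquad\text{and}\qquad|\Phi|\le C\|B_1\|_1\|B_2\|_1\|B_3\|\|B_4\|.$$
By the second bound, (A.1) and (A.5), every $\mathbb E_k\Phi_k^{ab}$ is $O_*(\ell_k^{-4})$. Lemma A.3 gives
$$\Phi(H_k,H_k,H'_k,H'_k)=O_1(n^{-2}+\ell_k^{-5/2}).$$
Expressing the fourth moments of $\xi_{k+1}$ through $\mathcal C$, we find
$$\mathbb E_k\,\mathcal C(V_k,V_k')=\Phi(H_k,H_k,H_k',H_k')+\mathcal C(H_k^2,H_k'^2)+2\,\mathcal C(H_kH_k',H_kH_k').$$
The last two terms are $O_*(\ell_k^{-3})$. Apply Lemma A.3 to $\Psi=\mathcal C$, whose initial value is $O(1/n)$. ∎

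**Lemma A.5.** *Let $|S|,|S'|\le n$, $k=|S\cap S'|$ and $\operatorname{Im}\zeta>0$. Both $\mathcal B(H_S,H'_{S'})$ and $2\operatorname{tr}H_SH'_{S'}$ equal*
$$\frac{2\cdot\mathbf 1\{\operatorname{Im}\zeta'<0\}}{n-k-\mathrm ih(\zeta-\zeta')/\omega}+O_1(n^{-1}+h^{-3/2}),$$
*where the main term is read as zero if $\operatorname{Im}\zeta'>0$.*

*Proof.* Two applications of (A.12) replace $S$ and $S'$ by $S\cap S'$, at a cost of $O_2(h^{-3/2})$. By Lemma A.4, it remains to evaluate $u_k=\operatorname{tr}H_kH_k'$.

For deterministic $B$ with $\|B\|\le C$, put $b_k=\operatorname{tr}H_kBH_k'$, which is $O_*(1/\ell_k)$. By (A.1),
$$\mathbb E_k\operatorname{tr}V_kBV_k'=\mathbb E_k(\xi^\top H_kBH_k'\xi)(\xi^\top H_k'H_k\xi)=b_ku_k+O_*(\ell_k^{-3}).$$
Lemma A.3, (A.5) and Lemma A.2 give
$$b_j=b_0+\sum_{k<j}u_kb_k+O_1(\ell_j^{-3/2}),\qquad|u_k|\le\frac1{\ell_k}+O_*(\ell_k^{-2}).\tag{A.13}$$

Suppose first that $\operatorname{Im}\zeta'>0$. Take $B=I$ and $e_k=u_k-u_k^*$. By (A.8),
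$$e_j=\sum_{k<j}(u_k+u_k^*)e_k+O_1(\ell_j^{-3/2}).$$
Then (A.6), with $\mathsf a=1$ and $\mathsf b=3/2$, gives $e_j=O_1(\ell_j^{-3/2})$. This proves the claim, since $u_j^*=O(1/n)$.

Now let $\operatorname{Im}\zeta'<0$. Then $|\beta'-\beta|\asymp|\beta|$, so $B_*=(z-z')J/(\beta'-\beta)$ has norm $O(h)$. Taking the trace in the resolvent identity for $W_k^{-1}-W_k'^{-1}$ gives
$$(n-k)u_k+\operatorname{tr}H_kB_*H_k'=1+\frac{\beta'D_k-\beta D_k'}{\beta'-\beta}.\tag{A.14}$$
Put $\theta=1/u_0-n$. By (A.7) and the Lipschitz continuity of $m$,
$$\theta=-\mathrm ih(\zeta-\zeta')/\omega+O(h\eta).$$
In particular $\operatorname{Re}\theta\ge ch$ and $|n-k+\theta|\asymp\ell_k$.

Take $B=(B_*-\theta I)/h$. Then (A.14) at $k=0$ says that $b_0=0$. Hence (A.13) and (A.6) give $b_k=O_1(\ell_k^{-3/2})$. Substituting in (A.14) yields $(n-k+\theta)u_k=1+O_1(\ell_k^{-1/2})$, and the claim follows. ∎

The next lemma supplies the Lindeberg condition without any extra moments.

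**Lemma A.6.** *Let $\xi$ be independent of $H_j$. For every event $\Omega$ and every $t\ge1$,*
$$h\,\mathbb E\big[|\mathcal Z(H_j)|^2\mathbf 1_\Omega\big]\le C\big(t^4\,\mathbb P(\Omega)^{1/2}+t^{-2}+h^{-1}+\eta\big).$$

*Proof.* Include independent copies $\xi,\xi'$ in the initial $\sigma$-field, and put $w_j=\xi^\top H_j\xi'$. By (A.1) and (A.11),
$$w_j=M_j+O_4(n^{-1/2}+\ell_j^{-1}),\qquad M_j=\sum_{k<j}\xi^\top(\Delta_k-\mathbb E_k\Delta_k)\xi'.$$
The $k$-th summand is $O_4(1/\ell_k)$. Its conditional variance is at most
$$C|H_k\xi|^2|H_k\xi'|^2+2\,\mathbb E_k|\xi^\top(\Delta_k+V_k)\xi'|^2=O_*(\ell_k^{-2})+O_2(\ell_k^{-5/2}).$$
For the first term we used $|H_k\xi|^2=\|H_k\|_F^2+\mathcal Z(H_k^*H_k)$ and the independence of $\xi,\xi'$. For the second we used Minkowski's inequality, the last bound in (A.1), and (A.11). Therefore $(\ell_j\langle M_j\rangle)^{1/2}\le O_*(1)+O_4(\ell_j^{-1/4})$.

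Apply (A.2) to $\ell_j^{1/2}M_j$ with $\Upsilon(x)=x^4\min(1,x^2/t^2)$. This function has doubling constant $64$ and satisfies $\Upsilon(x+y)\le64\Upsilon(x)+16y^4$. We obtain
$$\mathbb E\big[|w_j|^4\mathbf 1\{|w_j|^2>t^2/\ell_j\}\big]\le C\big(t^{-2}\ell_j^{-2}+\ell_j^{-3}+n^{-2}\big).\tag{A.15}$$

Next put $\tilde w_k=\xi^\top H_k\xi_{k+1}$, which has the law of $w_k$. We have $\mathcal Z(V_k)=\tilde w_k^2-\xi_{k+1}^\top H_k^2\xi_{k+1}$, and the last term has conditional variance $O_*(\ell_k^{-3})$. By (A.11) and the orthogonality of martingale differences,
$$\mathcal Z(H_j)=-\sum_{k<j}(1-\mathbb E_k)\tilde w_k^2+O_2(n^{-1/2}+h^{-1}).$$
Split $\tilde w_k^2$ according to whether its modulus exceeds $t^2/\ell_k$. Use (A.2) for the small parts and (A.15) for the large parts. This gives
$$h^{1/2}\mathcal Z(H_j)=O_4(t^2)+O_2(t^{-1}+h^{-1/2}+\eta^{1/2}).$$
The lemma follows by Cauchy–Schwarz. ∎

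Consequently,
$$\mathbb P(\Omega)\to0\quad\Longrightarrow\quad\mathbb E\big[|\mathcal Z(B)|^2\mathbf 1_\Omega\big]=o(1/h)\qquad\text{for }B\in\{H,\hat H,\partial_\zeta H\}.\tag{A.16}$$
For $\hat H$ this uses $\|\hat H-H\|_F=O_*(h^{-3/2})$. For $\partial_\zeta H$ it uses Cauchy's formula.

### A.4 The joint CLT for resolvents

For $|S|=n$, put $\mathcal Y_S^0(\zeta)=\eta\operatorname{tr}A(H_S-H_\emptyset)$.

**Lemma A.7.** *Under the assumptions of Theorem 3.1, the finite-dimensional distributions of $(\mathcal Y^0_{S_a}(\zeta))_{a\le\mathsf K,\,\zeta\in\mathbb C_+}$ converge to those of a centered Gaussian field $\mathcal G$ with*
$$\mathbb E\,\mathcal G_a(\zeta)\mathcal G_b(\zeta')=0,\qquad\mathbb E\,\mathcal G_a(\zeta)\overline{\mathcal G_b(\zeta')}=-\frac2{(\zeta-\bar\zeta'+\mathrm i\tau_{ab})^2}.\tag{A.17}$$
*The last expression is read as zero if $\tau_{ab}=\infty$.*

*Proof.* Fix $L\ge1$, and let $I_a$ consist of the $\lceil Lh\rceil$ largest indices in $S_a$. By (A.12),
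$$\eta\operatorname{tr}A(H_{S_a\setminus I_a}-H_\emptyset)=O_2(1/L),$$
with a constant independent of $L$. It remains to study the $O(h)$ steps in $I_a$.

*Step 1: linearization.* For one such step put $P=\partial_\zeta H$, and evaluate $\mathcal Z$ at the new observation. We claim that
$$\eta\operatorname{tr}A\Delta=-\mathcal Z(P)+\varepsilon,\qquad\mathbb E|\mathbb E_k\varepsilon|+\mathbb E|\varepsilon|^2=o(1/h).\tag{A.18}$$
By (A.10) and Lemma A.2, the event $|D|>1/4$ contributes negligibly, so we work on its complement.

Differentiating $H=\beta W^{-1}$ and $\operatorname{tr}H=1-\beta+D$ gives
$$P=\eta HAH+\frac{\eta\dot\beta}\beta\big(H-(n-k)H^2\big),$$
$$\eta\operatorname{tr}HAH=\partial_\zeta D-\frac{\eta\dot\beta}\beta\big(1+D-(n-k)\operatorname{tr}H^2\big).$$
Put $\hat P=\eta\hat HA\hat H$. Since $\|\eta A\|\le Ch$ and $\partial_\zeta D=O_*(1/h)$, it follows that
$$\|P\|_F=O_*(h^{-1/2}),\qquad h^{1/2}\|\hat P-P\|_F+|\operatorname{tr}\hat P|=O_*(\eta+h^{-1}).$$
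It therefore suffices to prove (A.18) with $\hat X=\mathcal Z(\hat P)$ in place of $\mathcal Z(P)$.

Let $Y=\eta\operatorname{tr}AR=(\operatorname{tr}\hat P+\hat X)/(d+Z)$. This variable is bounded by (A.10), and it tends to zero in probability. So (A.16) gives $\mathbb E[|Z|^2|Y|]=o(1/h)$. From (A.9),
$$\eta\operatorname{tr}A\Delta+\hat X=-\operatorname{tr}\hat PH+(1-d^{-1})(\operatorname{tr}\hat P+\hat X)+d^{-1}ZY .$$
Both $\operatorname{tr}\hat PH$ and $d-1$ are $O_*(1/h)$, so the right side has second moment $o(1/h)$. Using $Y=(\operatorname{tr}\hat P+\hat X-ZY)/d$, its conditional mean is
$$-\operatorname{tr}\hat PH+(1-d^{-1})\operatorname{tr}\hat P+d^{-2}\mathcal B(\hat H,\hat P)-d^{-2}\,\mathbb E_k[Z^2Y] .$$
The second and fourth terms are $o(1/h)$ in $L^1$. In the other two, the hats on $H$ and $P$ may be removed with the same error. They are then $o(1/h)$ in $L^1$ by Lemma A.5, applied with both parameters in one half-plane and differentiated once. This proves (A.18).

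Summing (A.18), we obtain
$$\mathcal Y^0_{S_a}(\zeta)=-\sum_{i\in I_a}X_{a,i}(\zeta)+o_{\mathbb P}(1)+O_2(1/L),$$
where $X_{a,i}=\xi_i^\top P_{a,i}\xi_i-\operatorname{tr}P_{a,i}$ and $P_{a,i}=\partial_\zeta H_{S_a\cap[1,i)}$. For all $a$, these are martingale differences in the same filtration $\sigma(\xi_1,\dots,\xi_i)$. They satisfy the Lindeberg condition by (A.16).

*Step 2: conditional covariances.* These are the sums $\sum_{i\in I_a\cap I_b}\mathcal B(P_{a,i}(\zeta),P_{b,i}(\zeta'))$. Differentiate Lemma A.5 in both variables. The errors sum to $O_1(\eta+h^{-1/2})$, so the sum tends to zero when $\zeta,\zeta'\in\mathbb C_+$. When $\operatorname{Im}\zeta>0>\operatorname{Im}\zeta'$, it equals
$$\frac\omega h\sum_{i\in I_a\cap I_b}\frac{-4\mathrm i}{(\zeta-\zeta'+\mathrm it_i)^3}+o_{\mathbb P}(1),\qquad t_i=\frac\omega h\big(n-|S_a\cap S_b\cap[1,i)|\big).$$
Every $i\in(S_a\cap S_b)\setminus(I_a\cap I_b)$ has $t_i>\omega L$. Extending the sum to $S_a\cap S_b$ thus changes it by $O(L^{-2})$.

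In the extended sum, $ht_i/\omega$ takes each value $|S_a\setminus S_b|+1,\dots,n$ exactly once, however the sets are interleaved. It is a Riemann sum with limit
$$\int_{\tau_{ab}}^\infty\frac{-4\mathrm i\,dt}{(\zeta-\zeta'+\mathrm it)^3}=-\frac2{(\zeta-\zeta'+\mathrm i\tau_{ab})^2}.$$

All the $o(1)$ statements hold for each fixed $L$, hence also for some $L=L_n\to\infty$. The martingale CLT [15, Corollary 3.1], applied to real linear combinations, completes the proof. ∎

### A.5 Spikes and the sample mean

For the original matrix $Q_S$, define
$$\mathcal Y_S(\zeta)=\eta\big(s(z)-nm(z)\big),\qquad s(z)=\sum_{j\le n}(\lambda_j-z)^{-1}.$$
The matrices $Q_S$ and $0_r\oplus Q_S^0$ differ by a matrix of rank at most $2r+1$. By (A.3) and interlacing,
$$|\mathcal Y_S(\zeta)-\mathcal Y_S^0(\zeta)|\le C/\operatorname{Im}\zeta .\tag{A.19}$$

**Lemma A.8.** *For each $\zeta\in\mathbb C_+$, $\ \mathcal Y_S(\zeta)-\mathcal Y^0_S(\zeta)\to0$ in probability.*

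*Proof.* Take $S=\{1,\dots,n\}$. Form $\tilde\xi_i$ by appending to $\xi_i$ the $r$ deleted coordinates and a final coordinate equal to $1$. Then $\mathbb E\tilde\xi\tilde\xi^\top=I$ and $\mathbb E|v^\top\tilde\xi|^4\le C|v|^4$. Define $\tilde W_k$ like $W_k$, using $\tilde\xi_i$ and $\tilde J=J\oplus\operatorname{diag}(n/s_1,\dots,n/s_r,0)$.

Let $\Gamma_k$ be the $(r+1)\times(r+1)$ Schur complement of $W_k$ in $\tilde W_k$. Eliminating the constant coordinate shows that $\det\tilde W_n$ is a constant multiple of $\det(Q_S-z)$. Hence
$$\mathcal Y_S-\mathcal Y_S^0=-\partial_\zeta\log\det\Gamma_n+\eta r/z,\tag{A.20}$$
and the last term tends to zero.

Let $U_k=\binom{F_k}{I}$ be determined by $\tilde W_kU_k=\binom0{\Gamma_k}$. Then $\Gamma_k=U_k^*\tilde W_kU_k=U_k^\top\tilde W_kU_k$, so
$$-\operatorname{Im}\Gamma_k\succeq c|\beta|\big(\ell_kF_k^*F_k+(n-k)I\big),\qquad\partial_z\Gamma_k=U_k^\top(\partial_z\tilde W_k)U_k .\tag{A.21}$$
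Put $k_0=n-\lceil Lh\rceil$ and $\Theta=-\operatorname{Im}\Gamma_{k_0}$, a real positive definite matrix. We have
$$\|\Theta^{1/2}\Gamma_{k_0}^{-1}\Theta^{1/2}\|\le1,\qquad|\beta|\,\|U_{k_0}\Theta^{-1/2}\|^2\le\frac C{Lh},\qquad\|\partial_z\tilde W_{k_0}\|\le Cn|\beta| .$$
Therefore, with $C$ independent of $L$,
$$|\partial_\zeta\log\det\Gamma_{k_0}|\le C/L .\tag{A.22}$$

We next show that the remaining steps hardly change $\Gamma$. Put $\hat U=\binom{(I+\hat H)F}{I}$. Subtracting $\beta I$ from $\tilde W_k$ changes the Schur complement by $-\beta U^\top\hat U$. Adding $\tilde\xi\tilde\xi^\top$ and using Sherman–Morrison then gives
$$\Gamma_{k+1}-\Gamma_k=\beta\Big[\hat U^\top(\tilde\xi\tilde\xi^\top-I)\hat U+(\hat U-U)^\top\hat U+\Big(\frac1{d+Z}-1\Big)\hat U^\top\tilde\xi\tilde\xi^\top\hat U\Big].$$
Stop at the first $k\ge k_0$ for which $\Xi_k=\Theta^{-1/2}(\Gamma_k-\Gamma_{k_0})\Theta^{-1/2}$ has norm greater than $1$. Before that time, $-\operatorname{Im}\Gamma_k\preceq2\Theta$. So (A.21), used at $k$ and at $k_0$, gives $|\beta|\,\|U_k\Theta^{-1/2}\|^2\le C/h$.

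Multiply the increment by $\Theta^{-1/2}$ on both sides. Its three terms behave as follows.

- The first is a martingale difference of size $O_2(1/h)$.
- The second is $O(h^{-2})$.
- The third is $O_1(h^{-3/2})$ on the event $|d+Z-1|\le1/2$. By (A.16) and Lemma A.2, this event fails with probability $o(1/h)$.

There are $O(h)$ steps, so the stopped value of $\Xi$ tends to zero in probability. Thus stopping occurs with probability $o(1)$, and $\Xi_n\to0$ in probability.

It follows that $\varphi(\zeta)=\det\Gamma_n/\det\Gamma_{k_0}$ tends to $1$ in probability at each $\zeta$. By (A.19), (A.20) and (A.22), its logarithmic derivative is deterministically bounded on compact sets. So the convergence is locally uniform, and Cauchy's formula gives $\partial_\zeta\log\varphi\to0$ in probability. Combine this with (A.20) and (A.22), and let $L\to\infty$. ∎

### A.6 Proof of Theorem 3.1

We first show that, on bounded subsets of $\mathbb C_+$,
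$$\mathbb E|\mathcal Y_S(\zeta)|\le C/\operatorname{Im}\zeta.\tag{A.23}$$
Write $z=x+\mathrm iy$ and $y_*=C_*/(c_1n)$. For $y\ge y_*$, (A.23) follows from (A.19) and from (A.12) with $\ell_n=c_1ny$. For $y<y_*$, the inequality $|\lambda-z|\ge(y/y_*)|\lambda-x-\mathrm iy_*|$ gives
$$|s(z)-s(x+\mathrm iy_*)|\le(y_*/y)\operatorname{Im}s(x+\mathrm iy_*).$$
Since $\mathbb E|s(x+\mathrm iy_*)|\le Cn$ and $|m|\le C$, (A.23) holds in this range too.

Let $\chi$ be a smooth, even, compactly supported function equal to $1$ near $0$. Put $\tilde g(u+\mathrm iv)=(g(u)+\mathrm ivg'(u))\chi(v)$. The function $\bar\partial\tilde g$ has compact support and is bounded by $C|v|$. The Helffer–Sjöstrand formula gives
$$g(x)=\frac2\pi\operatorname{Re}\int_{\mathbb C_+}\frac{\bar\partial\tilde g(\zeta)}{x-\zeta}\,d^2\zeta,\qquad\mathbb T_S(g)-\mathsf M(g)=\frac2\pi\operatorname{Re}\int_{\mathbb C_+}\bar\partial\tilde g(\zeta)\,\mathcal Y_S(\zeta)\,d^2\zeta.\tag{A.24}$$
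By (A.23), the region $\operatorname{Im}\zeta<\epsilon$ contributes $O_1(\epsilon)$ to the second integral. By (A.23) and Cauchy's formula, the $\mathcal Y_{S_a}$ are tight as analytic functions on $\mathbb C_+$. By Lemmas A.7 and A.8, they converge jointly to $\mathcal G$. Letting $\epsilon\to0$ shows that the statistics converge jointly to the corresponding integrals of $\mathcal G$, which are centered Gaussian.

To identify the covariance, let $f_\zeta(x)=(x-\zeta)^{-1}$ for $\zeta\in\mathbb C_+$. Then $\hat f_\zeta(t)=\mathrm i\sqrt{2\pi}\,e^{-\mathrm it\zeta}\mathbf 1\{t<0\}$, so
$$\mathsf v_\tau(f_\zeta,\overline{f_{\zeta'}})=0,\qquad\mathsf v_\tau(f_\zeta,f_{\zeta'})=-\frac2{(\zeta-\bar\zeta'+\mathrm i\tau)^2}.$$
These agree with (A.17). Since $\mathsf v_0(f_\zeta,f_\zeta)^{1/2}\le1/\operatorname{Im}\zeta$, we may integrate them against the first formula in (A.24). The limiting covariance is therefore $\mathsf v_{\tau_{ab}}(g_a,g_b)$.

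Finally, using an admissible pair amounts to replacing $g$ by the random function $g_n(x)=g((\gamma+\eta x-\hat\gamma)/\hat\eta)$. With probability tending to one, $\bar\partial\tilde g_n$ is supported in a fixed compact set and bounded by $C|v|$. On that event, the region $\operatorname{Im}\zeta<\epsilon$ again contributes $O_1(\epsilon)$. Also $\bar\partial\tilde g_n\to\bar\partial\tilde g$ in $L^1(\mathbb C_+)$, in probability, because translations and dilations act continuously on $L^1$. Since $\mathcal Y_S$ is tight on compact sets, the integral in (A.24) changes by $o_{\mathbb P}(1)$. ∎
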